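\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Wd}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}

\title{Persistent oscillations in a bounded confidence model with a slowly increasing population and i.i.d.\ incoming opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the symmetric Hegselmann--Krause model on the line, with confidence radius $1$, when agents with i.i.d.\ opinions keep entering the system. The growth is assumed slow, for example $N(t)=N_0+\lfloor t^\beta\rfloor$ with $0<\beta<1/2$. With a fixed population this model always converges. We show that growth can destroy convergence, however slow it is. If the incoming opinions are uniform on an interval of length $\ell\le 2$, consensus is reached almost surely. If $\ell>2$ is not an even integer, then almost surely the opinion distribution has no limit: it eventually moves by a fixed amount during every doubling of the population, and macroscopic clusters keep merging. If $\ell$ is an even integer, the only possible limit consists of equal clusters exactly $2$ apart. Convergence also fails for Gaussian incoming opinions of any variance. These results rest on explicit balance conditions that every limit must satisfy, for incoming laws with finite variance and a bounded density that is continuous and positive on an interval.
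\end{abstract}

\section{Introduction}

In a bounded confidence model each agent is attracted only by the opinions within a fixed distance of its own \cite{HK}. For a fixed population with confidence radius $1$, Blondel, Hendrickx and Tsitsiklis \cite{BHT} showed that the symmetric continuous time model converges to clusters that are at least a unit apart. They also proved that an equilibrium survives the addition of one very light agent exactly when any two of its clusters, of weights $w$ and $w'$, are at a distance
\begin{equation}\label{eq:BHT}
D>1+\frac{\min\{w,w'\}}{\max\{w,w'\}} .
\end{equation}
This partly explains why simulations give clusters about two radii apart, an observation known as the $2R$ conjecture (see \cite{DEG} for recent progress). In discrete time, convergence can fail when the agents have different radii \cite{ET}. Here all radii are equal.

Markou \cite{Mar1} considered a symmetric model in which the population tends to infinity and the incoming opinions are i.i.d. For interaction weights bounded below and $N(t)\sim e^{t^\alpha}$, consensus holds if and only if $\alpha<1$. Thus slow growth preserves the behavior of the closed system. Hegselmann--Krause dynamics under growth is named as a further direction in \cite{Mar2}. What is known about growing bounded confidence systems comes mostly from simulation. For pairwise interactions and linear growth, Gandica and Deffuant \cite{GD} observe stable primary and secondary clusters, and point out that arrivals between two clusters can bring them together. Repeated mergers have been observed on growing scale-free networks \cite{HDG} and in populations with births and deaths \cite{NGW}. Lyapunov functions for systems with arrivals and departures are discussed in \cite{VFP}.

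Our aim is to decide whether the bounded confidence model still converges under slow growth. Each newcomer is a vanishing fraction of the population and the system has time to relax between arrivals, so one might expect that it does. We prove that it does not, for Gaussian laws and for almost every uniform law that is too wide for consensus. To our knowledge these are the first rigorous results on convergence and non-convergence for this growing system.

The reason is that a limit has to meet three demands. Its clusters must be within reach of every newcomer, or new clusters appear. They must respect \eqref{eq:BHT}, or lie exactly $2$ apart, since otherwise a newcomer makes them merge. Finally, a newcomer who passes between two clusters drags them together by a distance of order $1/N$, and these displacements add up. For a uniform law that is too wide for consensus, the first two demands leave no room for any drag. The hardest step is to justify the first demand. We must exclude that small clusters collect the distant newcomers and deliver them to a large cluster without ever becoming visible themselves.

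\section{Preliminaries and Main results}

Let $0=t_0<t_1<\cdots$ be the arrival times, and let $N(t)=N_0+k$ for $t\in[t_k,t_{k+1})$. Agents are numbered in their order of entry. Agent $n$ enters with opinion $X_n\in\mathbb{R}$, so that $X_1,\dots,X_{N_0}$ are the initial data. The opinions follow the system of \cite{Mar1} with the bounded confidence weight,
\begin{equation}\label{eq:main}
\dot x_i=\frac1{N(t)}\sum_{j=1}^{N(t)}\psi(|x_j-x_i|)(x_j-x_i),\qquad \psi=\chi_{[0,1]},\qquad 1\le i\le N(t).
\end{equation}
Solutions are absolutely continuous and satisfy \eqref{eq:main} for almost every $t$. They exist for all data \cite[Theorems 1 and 3]{PR}. We do not need uniqueness, and we allow any solution that is measurable with respect to $\mathcal F_n=\sigma(X_1,\dots,X_n)$ as long as $N(t)\le n$.

We make two assumptions throughout.
\begin{enumerate}[(C1)]
\item The growth is slow, in the sense that $(t_{k+1}-t_k)/(k\log k)\to\infty$.
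\item The $X_n$, $n>N_0$, are i.i.d.\ and independent of the initial data. Their law $\mu$ has mean $m$, finite variance, and a bounded density $f$ that is continuous and positive on an open interval $I$ and zero outside it. The interval may be unbounded, and it contains the initial opinions.
\end{enumerate}
Condition (C1) holds for $N(t)=N_0+\lfloor t^\beta\rfloor$ whenever $0<\beta<1/2$.

The period during which $N(t)=n$ is called \emph{stage $n$}. We write $\rho(t)$ for the empirical distribution of the opinions, $\rho_n$ for its value at the end of stage $n$, and $\mu_n$ for the empirical distribution of $X_1,\dots,X_n$. The $1$-Wasserstein distance is denoted by $\Wd$. We write $\rho\preceq\mu$ if $\int\phi\,d\rho\le\int\phi\,d\mu$ for all convex $\phi$. In terms of the quantile functions $\vartheta_\rho,\vartheta_\mu$, this is equivalent to
\begin{equation}\label{eq:order}
\int_0^v\vartheta_\rho\ \ge\ \int_0^v\vartheta_\mu\quad\text{for }0\le v\le1,\qquad\text{with equality at }v=1 .
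\end{equation}

We now describe the possible limits. Let $\rho=\sum_k w_k\delta_{a_k}$ be a probability measure with finitely or infinitely many atoms, weights $w_k>0$, and gaps $D_k=a_{k+1}-a_k\ge1$. For each gap put
\[
h_k=\frac{\max\{w_k,w_{k+1}\}}{w_k+w_{k+1}}\,D_k-1,\qquad
z_k=\begin{cases}a_k+1,& w_k\ge w_{k+1},\\ a_{k+1}-1,& w_k<w_{k+1}.\end{cases}
\]
The inequality $h_k>0$ is \eqref{eq:BHT}. The \emph{cell} of $a_k$ is $(z_{k-1},z_k)$, where for a first or last atom the missing endpoint is that of $I$. When $D_k<2$ and $h_k>0$, let $b_k$ be the position of the lighter of the two atoms, and define the \emph{drag}
\[
F_k=\frac{\min\{w_k,w_{k+1}\}}{w_k+w_{k+1}}\int_{a_{k+1}-1}^{a_k+1} g\bigl(h_k,\,1-|x-b_k|\bigr)\,d\mu(x),\qquad g(h,y)=(1+h)\log\Bigl(1+\frac yh\Bigr)-y .
\]

\begin{definition}
We call $\rho$ \textbf{balanced} if
\begin{enumerate}[(B1)]
\item $\rho\preceq\mu$ and $I\subset\bigcup_k[a_k-1,a_k+1]$;
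\item for each gap, either $D_k=2$, or $D_k<2$ and $h_k>0$;
\item $w_k=\mu((z_{k-1},z_k))$ for each atom;
\item $\Phi_k:=\sum_{j\le k}w_ja_j-\int_{-\infty}^{z_k}x\,d\mu$ equals $F_k$ whenever $D_k<2$.
\end{enumerate}
Suppose that a balanced $\rho$ has $K<\infty$ atoms, all $D_k<2$, and $\bar I\subset(a_1-1,a_K+1)$. Then it is a fixed point of the map
\[
H:\ \Bigl(\bigl(\textstyle\sum_{j\le k}w_j\bigr)_{k<K},\ \bigl(\sum_{j\le k}w_ja_j\bigr)_{k\le K}\Bigr)\ \longmapsto\ \Bigl(\bigl(\mu((-\infty,z_k))\bigr)_{k<K},\ \bigl(\int_{-\infty}^{z_k}x\,d\mu+F_k\bigr)_{k\le K}\Bigr),
\]
where $F_K=0$, and $H$ is $C^1$ near this point. We call $\rho$ \textbf{attracting} if all eigenvalues of the Jacobian of $H$ there have real part less than $1$.
\end{definition}

By \eqref{eq:order} and (B3), a balanced state has $\Phi_k\ge0$ at every gap. The first result holds for a general incoming law.

\begin{theorem}\label{thm:general}
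Assume (C1) and (C2).
\begin{enumerate}[(i)]
\item Almost surely, if $\rho(t)$ converges weakly, then its limit is balanced.
\item If $\mu$ has no balanced state, there is $\delta>0$, depending only on $\mu$, such that almost surely
\begin{equation}\label{eq:osc}
\max_{n\le j\le 2n}\Wd(\rho_j,\rho_n)>\delta\qquad\text{for all large }n .
\end{equation}
\item If $\rho$ is attracting and the initial opinions are also i.i.d.\ with law $\mu$, then $\rho(t)\to\rho$ with positive probability.
\end{enumerate}
\end{theorem}

Attracting states with several clusters exist. Take two narrow bumps of masses $0.9$ and $0.1$ centered at $0$ and $1.5$. Then $H$ is constant near $0.9\,\delta_0+0.1\,\delta_{1.5}$, and it remains a local contraction after mixing in a small multiple of the uniform law on $(-0.1,1.6)$. The next two results show that the most common choices of $\mu$ behave differently.

\begin{theorem}\label{thm:unimodal}
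Assume (C1) and (C2).
\begin{enumerate}[(i)]
\item If $f$ is unimodal and $I\subset[m-1,m+1]$, then $\frac1{N(t)}\sum_i|x_i(t)-m|^2\to0$ almost surely and in expectation. If $I\not\subset[m-1,m+1]$, then almost surely $\rho(t)$ does not converge to a point mass.
\item If $f$ is log-concave, $\sup I=\infty$, and $x^{-1}\log f(x)\to-\infty$ as $x\to\infty$, then there is no balanced state and \eqref{eq:osc} holds. This covers every nondegenerate Gaussian law.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:uniform}
Assume (C1) and (C2), with $\mu$ uniform on $(0,\ell)$.
\begin{enumerate}[(i)]
\item If $\ell\le2$, then $\rho(t)\to\delta_{\ell/2}$ almost surely.
\item If $\ell=2K$ for an integer $K\ge2$, the only balanced state is $\frac1K\sum_{k=1}^K\delta_{2k-1}$.
\item For every other $\ell$ there is no balanced state, and \eqref{eq:osc} holds. Moreover, there is $\delta=\delta(\ell)>0$ such that almost surely, for all large $n$, two clusters of at least $\delta n$ agents each merge between stages $n$ and $n/\delta$.
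\end{enumerate}
\end{theorem}

Clusters of the finite system are defined in the next section.

\begin{remark}
The constants $\delta$ do not depend on the arrival times, so slower growth does not damp the oscillations. We do not decide whether the lattice in Theorem \ref{thm:uniform}(ii) is attained with positive probability. Our proofs also do not cover higher dimensions, or the sub-exponential growth rates that violate (C1).
\end{remark}

\section{Cluster and Drag estimates}

\subsection{Clusters of the model}

We use the time $\tau$ given by $d\tau=dt/N(t)$. By (C1), stage $n$ then lasts a time $T_n$ with $T_n/\log n\to\infty$. Two agents are \emph{linked} if their distance is at most $1$, and $\dot x_i$ is the sum of $x_j-x_i$ over the agents linked to $i$.

Call a group of agents \emph{isolated} if its convex hull is more than $1$ away from all other agents. We use the following standard facts \cite{BHT,PR}. Until the next arrival an isolated group stays isolated, its hull shrinks, and the sum of its opinions is conserved. If it has $q$ members and diameter at most $1$, its diameter decays like $e^{-q\tau}$. The sum of $\phi(x_i)$ over the group is nonincreasing for convex $\phi$, since for smooth $\phi$ each link contributes $-(x_i-x_j)(\phi'(x_i)-\phi'(x_j))$ to its derivative. In particular
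\begin{equation}\label{eq:convex}
\rho_n\preceq\mu_n,\qquad\text{and}\qquad \rho_{n+1}\preceq\rho(t)\preceq\frac{n\rho_n+\delta_{X_{n+1}}}{n+1}\quad\text{during stage }n+1 .
\end{equation}
For bounded $I$, it follows that $\rho(t)$ converges as soon as $\rho_n$ does.

Stage $n$ is \emph{settled} if at its end the agents split into isolated groups of diameter at most $\eta=n^{-6}$. These groups are the \emph{clusters}. The \emph{center} of a cluster is its mean opinion, so different centers are more than $1$ apart. The newcomer $X=X_{n+1}$ is \emph{regular} if $\bigl||X-a|-1\bigr|>n^{-3}$ for every center $a$. It \emph{sees} the clusters with $|X-a|<1$, of which there are at most two.

The next result is a quantitative form of the perturbation argument behind \eqref{eq:BHT} in \cite{BHT}.

\begin{proposition}\label{prop:arrival}
Let $n$ be large, stage $n$ settled, and $X=X_{n+1}$ regular. Then stage $n+1$ is settled, and the clusters that $X$ does not see keep their members and centers. The newcomer forms a new cluster if it sees none, and joins the cluster it sees if there is exactly one.

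Suppose it sees two clusters $A$ and $P$, of sizes $q\ge p$ and centers $a$ and $b$. Put
\[
s=p+q,\qquad h=\frac qs|b-a|-1,\qquad y=1-|X-b|,\qquad \omega=\frac{\log(2s)}s .
\]
Then one of the following occurs.
\begin{enumerate}[(a)]
\item \textbf{Merger.} $A$, $P$ and the newcomer form one cluster. In this case $h\le3\omega$.
\item \textbf{Drag.} The newcomer joins $A$, and the center of $P$ moves toward $A$ by a distance $d\ge0$. In this case $h>0$ and
\begin{equation}\label{eq:drag}
\frac12\log\frac y{2h}-\frac12\ \le\ sd\ \le\ 1-\log\max\Bigl\{\frac1{2s},\,h-2\omega\Bigr\}.
\end{equation}
As $s\to\infty$ we have, uniformly for $h$ bounded away from $0$,
\begin{equation}\label{eq:dragexact}
sd=g(h,y)+O(\omega).
\end{equation}
\end{enumerate}
The remaining center is determined by conservation of the sum of opinions.
\end{proposition}

\begin{proof}
It suffices to show that the stated groups are isolated and have diameter at most $1$ by time $1$ after the arrival. Their diameters at the end of the stage are then at most $e^{-2(T_{n+1}-1)}\le(n+1)^{-6}$. This is immediate unless $X$ sees two clusters.

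In that case assume $a<b$ and put $D=b-a\in(1,2)$. Let $x(\tau)$ be the opinion of the newcomer, and let $\alpha=x-a(\tau)$ and $\beta=b(\tau)-x$ be its distances to the moving centers. Both start in $[n^{-3},1-n^{-3}]$. Let $\tau_*>0$ be the infimum of the times at which the set of links differs from the initial one. Up to $\tau_*$, members of the same cluster have the same neighbors, so both diameters decrease. Also $\dot a=\alpha$, $\dot b=-\beta$ and $\dot x=p\beta-q\alpha$. Solving this system gives
\begin{equation}\label{eq:three}
\alpha+\beta=De^{-\tau},\qquad \beta=e^{-\tau}\bigl(1+h-(h+y)e^{-s\tau}\bigr),\qquad h+y\le\alpha(0)<1 .
\end{equation}
Hence $\tau_*<\log2$. The function $e^\tau\alpha$ moves monotonically from $\alpha(0)$ toward $pD/s\in[1/n,D/2]$. Therefore
\begin{equation}\label{eq:alpha}
\tfrac12n^{-3}\le\alpha\le1-n^{-3}\qquad\text{on }[0,\tau_*].
\end{equation}
All speeds are at most $n$, so during $J=[\tau_*,\tau_*+3\eta]$ each agent moves by $O(n^{-5})$. Throughout $J$ the groups $P$ and $A\cup\{x\}$ thus have diameter less than $1$. At time $\tau_*$ there are two possibilities.

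\emph{Case 1: $\min P-\max A=1$.} Then $\alpha+\beta\le1+2\eta$, and by \eqref{eq:alpha} the newcomer is linked to all of $A\cup P$ during $J$. Comparing the velocities of the two extreme agents shows that the diameter of the whole group decays at least like $e^{-\tau}$. It is at most $1+2\eta$ at $\tau_*$, hence less than $1$ at the end of $J$. This is a merger.

If $\tau_*\le\omega$, then $1+h\le D\le(1+2\eta)e^\omega$. Otherwise $\beta(\omega)\le1$, and \eqref{eq:three} gives $1+h\le e^\omega+1/(2s)$. Since $\omega\le\log2$, either inequality implies $h\le3\omega$.

\emph{Case 2: $\max P-x=1$.} By \eqref{eq:alpha} there is no link between $A$ and $P$ during $J$. For $j\in P$ put $\beta_j=x_j-x$, and let $k(\tau)$ be the number of members of $P$ linked to the newcomer. Almost everywhere on $J$,
\[
\dot\beta_j=q\,\alpha(\tau_*)-k(\tau)-\chi_{\{\beta_j\le1\}}+O(n^{-4}).
\]
The same formula, with $k=p$, gives the left derivative at $\tau_*$. The largest $\beta_j$ reaches $1$ from below, so
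\begin{equation}\label{eq:exit}
q\,\alpha(\tau_*)\ge p+1-O(n^{-4}).
\end{equation}
Consequently all $\dot\beta_j\ge1/2$ whenever $k\le p-1$, and a broken link stays broken during $J$. By the definition of $\tau_*$, there is a broken link at times arbitrarily close to $\tau_*$. Hence $\beta_j(\tau)\ge1-\eta+(\tau-\tau_*)/2$ for all $j$, and $P$ is isolated at the end of $J$. This is a drag, with
\[
0\le d-\int_0^{\tau_*}\beta\,d\tau\le3\eta .
\]

Put $h'=(h+y)e^{-s\tau_*}$. The left derivative of $\beta$ at $\tau_*$ equals $-\beta+se^{-\tau_*}h'$, and it is at least $-O(n^{-4})$ by \eqref{eq:exit}. As $1-\eta\le\beta(\tau_*)\le1$, we get $h'\ge1/(2s)$ and then $\tau_*\le\omega$. Moreover $h'=1+h-e^{\tau_*}\beta(\tau_*)$, so
\[
\max\{1/(2s),\,h-2\omega\}\le h'\le h+\eta .
\]
In particular $h\ge\eta$ and $h'\le2h$. The upper bound in \eqref{eq:drag} follows from $\beta\le1$ and $s\tau_*\le-\log h'$. Finally, integrating \eqref{eq:three} gives, for some $\kappa\in[e^{-\omega},1]\subset[1/2,1]$,
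\[
s\int_0^{\tau_*}\beta\,d\tau=\kappa\Bigl((1+h)\log\frac{h+y}{h'}-(h+y-h')\Bigr).
\]
This yields the lower bound in \eqref{eq:drag}, and also \eqref{eq:dragexact}.
\end{proof}

\begin{corollary}\label{cor:settled}
Almost surely, from some stage on, all stages are settled and all newcomers are regular. From then on clusters never split and keep their order. For fixed $w>0$ and large $n$, a cluster of stage $n+1$ with at least $wn$ agents contains any cluster of stage $n$ whose center is within $1/2$ of its own.
\end{corollary}

\begin{proof}
Suppose that at some time in the first half of stage $n$ all links have length at most $1/2$. Then being linked is an equivalence relation, its classes are isolated, and the stage is settled if $n$ is large. If there is no such time, $\sum_ix_i^2$ decreases by at least $T_n/4$ during the stage. Since $\sum_{i\le n}X_i^2=O(n)$ almost surely and $T_n\to\infty$, infinitely many stages are settled.

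After a settled stage the newcomer is irregular with probability at most $4\|f\|_\infty n^{-2}$. The first claim now follows from the Borel--Cantelli lemma and Proposition \ref{prop:arrival}, and so does the second.

For the last claim, the new cluster contains one old cluster or two adjacent ones. By \eqref{eq:drag}, its center is within $o(1)$ of the hull of their centers. Every other old center is more than $1$ away from this hull.
\end{proof}

\subsection{The Margin functional}

The drag on a small cluster becomes large when its margin $h$ is tiny. Such a cluster could then be held at the edge of the range of a large one while it collects distant newcomers. We show that this does not happen.

Fix $a_0\in\mathbb R$, $w\in(0,1)$ and $\gamma\in(0,1/4)$ with $[a_0+1-\gamma,a_0+1+4\gamma]\subset I$. Let $c>0$ be the minimum of $f$ on this interval, and let $\epsilon>0$ be sufficiently small in terms of $w,\gamma,c$. A settled stage $n$ is \emph{exposed} if
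\begin{itemize}
\item there is a cluster $M$ of size $q\ge wn$ with center $a\in[a_0-\gamma,a_0+\gamma]$, and
\item every cluster with center in $(a,a_0+2+3\gamma]$ has at most $\epsilon n$ agents.
\end{itemize}
Let $P$ be the next cluster to the right of $M$, with size $p$ and center $b=a+1+u$. We define
\[
\B_n=\begin{cases}(2p-qu)_+&\text{if $P$ exists and }u\le1,\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad \lambda=\min\{n/p,\sqrt n\}.
\]
The margin of the pair $M,P$ is $h=(qu-p)/(p+q)$, so an upper bound on $\B_n$ is a lower bound on $h$. If $u\le1$ and $n$ is large, then $\lambda\ge1/\epsilon$. If $\B_n>0$, then $u<2\epsilon/w\le\gamma$.

\begin{proposition}\label{prop:margin}
Let $n$ be large, stages $n$ and $n+1$ exposed, and $X_{n+1}$ regular.
\begin{enumerate}[(i)]
\item If $M$ and $P$ merge, then $\B_{n+1}=0$.
\item If $\B_n\le\sqrt n$ and $P$ is dragged toward $M$ by $d$, then $(p+q)d\le3\log\lambda$.
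\end{enumerate}
Furthermore, the following holds almost surely for all large $n_0$.
\begin{enumerate}
\item[(iii)] If $\B_{n_0}=0$ and the stages $n_0,\dots,n$ are all exposed, then $\B_n\le\sqrt n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Primes refer to stage $n+1$. As in Corollary \ref{cor:settled}, $M\subset M'$.

If $M$ and $P$ merge, the new center is at least $1/2$ to the left of $b$. Any next cluster then has $u'\ge1/2>\gamma$, which proves (i).

In (ii) we have $h\ge(p-\sqrt n)/s$. If $p\ge3\sqrt n$, then $h-2\omega\ge p/(2n)=1/(2\lambda)$. Otherwise $\lambda\ge\sqrt n/3$ and $1/(2s)\ge1/(18\lambda^2)$. In both cases \eqref{eq:drag} gives $sd\le1+\log(18\lambda^2)\le3\log\lambda$.

For (iii) we estimate one step, under the assumptions at the start of the proposition and with $\B_n\le\sqrt n$.

\emph{Upper bound on the increments.} We may suppose $\B_{n+1}>0$, so that $p'\le2\epsilon n$. If the newcomer alone forms $P'$, then $\B_{n+1}\le2$. Otherwise $P\subset P'$. The number $B=2p-qu$ is then at most $\B_n$, because it is negative when $u>1$. It changes only in the following cases.
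\begin{itemize}
\item The newcomer sees $M$ but not $P$. Then $q'\ge q$ and $u'\ge u-1/q$, so $B'\le B+1$.
\item It sees $M$ and $P$. Then $u'\ge u-d-(1+pd)/q$, so $B'\le B+1+3\log\lambda$ by (ii).
\item It sees only $P$. Then $X>a+1$ and $u'\ge pu/(p+1)$, so $B'\le4+\frac p{p+1}B\le\B_n+4$.
\item It sees $P$ and the next cluster $R$, of size $r$. Then $u'\ge u$, so $B'\le B+2$ if there is no merger. In a merger, $p'=p+r+1$ and $q(u'-u)\ge qr/p'\ge wr/(2\epsilon)\ge4(r+1)$. Hence
\begin{equation}\label{eq:PR}
B'\le B-\frac{qr}{2p'}\le B-\frac q{6p}\le B-\frac{w\lambda}6 .
\end{equation}
\end{itemize}
Thus $\B_{n+1}\le\B_n+2\log n$ always, and $\B_{n+1}\le\B_n+4\log\lambda$ when $\B_n>0$.

\emph{Negative increments.} Suppose $\B_n>0$ and put $\zeta=\lambda^{-1/3}\le\gamma$. We find an $\mathcal F_n$-measurable interval, of $\mu$-measure $\pi$, and a number $\Delta\le n^{1/3}$ such that
\begin{equation}\label{eq:drift}
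\pi\Delta\ge16\log\lambda,\qquad\text{and}\qquad \B_{n+1}\le(\B_n-\Delta)_+\ \text{ if $X$ lies in the interval.}
\end{equation}

Assume first that there is no center in $(b,b+1+\zeta]$. A newcomer in $(b+\zeta/2,b+\zeta)$ sees only $P$ and moves it right by at least $\zeta/(4p)$. Then $B'\le B+2-w\lambda^{2/3}/4$. So \eqref{eq:drift} holds with $\pi\ge c\zeta/2$ and $\Delta=w\lambda^{2/3}/5$.

Assume next that $R$ has its center in $(b,b+1+\zeta]$. Then $r\le\epsilon n$ because the stage is exposed. A newcomer in $(b+\gamma,b+2\gamma)$ sees both $P$ and $R$. If they merge, \eqref{eq:PR} applies. If it joins $P$, then $B'\le B+2-w\gamma\lambda/2$. If it joins $R$, then $P$ is dragged to the right by some $d$. The lower bound in \eqref{eq:drag}, with $h\le\zeta$ and $y\ge1/2$, gives $(p+r)d\ge\frac18\log\lambda$, and therefore
\[
B'=B-qd\le B-\frac w{16\epsilon}\log\lambda .
\]
For small $\epsilon$, all three outcomes give \eqref{eq:drift} with $\pi\ge c\gamma$ and $\Delta=16\log\lambda/(c\gamma)$.

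\emph{Conclusion.} We use an exponential moment, as in \cite{Haj}. Let $A_n$ be the event that $\B_{n_0}=0$, the stages $n_0,\dots,n$ are exposed, the newcomers between them are regular, and $\B_j\le\sqrt j$ for $n_0\le j<n$. Put $\kappa=n^{-1/3}$ and $V_n=e^{\kappa\B_n}\chi_{A_n}$. If $\B_n<n^{1/3}$, then $V_{n+1}\le e^2$. Otherwise
\[
\E(V_{n+1}\mid\mathcal F_n)\le V_n\bigl((1-\pi)e^{4\kappa\log\lambda}+\pi e^{-\kappa\Delta}\bigr)\le V_n\bigl(1+8\kappa\log\lambda-\tfrac12\pi\kappa\Delta\bigr)\le V_n .
\]
Hence $\E V_n\le e^2n$ and $\mathbb P(A_n,\ \B_n>\sqrt n)\le e^2n\exp(-n^{1/6})$. This is summable over all pairs $n_0\le n$. The Borel--Cantelli lemma and Corollary \ref{cor:settled} give (iii).
\end{proof}

\section{Proof of Theorems}

A \emph{run} is an outcome, for some arrival times and initial data satisfying (C1) and (C2), on which the following almost sure statements hold: $\mu_n\to\mu$ in $\Wd$ together with its second moment, Corollary \ref{cor:settled}, and Proposition \ref{prop:margin}(iii) and its mirror image for all admissible rational triples $(a_0,w,\gamma)$.

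To obtain constants that depend only on $\mu$, we argue along sequences of runs, with a stage $n$ chosen in each. The sequence is \emph{late} if $n\to\infty$ and, from stage $n$ on, the conclusions of Proposition \ref{prop:arrival} hold, $\mu_j$ and its second moment are uniformly within $o(1)$ of their limits, and Proposition \ref{prop:margin}(iii) is eventually in force for each fixed triple. This can always be arranged by taking $n$ large enough in each run. Limits below refer to such a sequence.

Consider the stages $n\le j\le n+L$ of a late sequence, with $L\le n$ and $L\to\infty$. Suppose that
\begin{equation}\label{eq:quiet}
\max_{n\le j\le n+L}\Wd(\rho_j,\rho)\to0 .
\end{equation}
Since centers are more than $1$ apart, $\rho=\sum_kw_k\delta_{a_k}$ has gaps at least $1$. At each of these stages, exactly one cluster $M_k$ has center $a_k+o(1)$, and its size is $(w_k+o(1))j$. By Corollary \ref{cor:settled}, $M_k$ never loses members, so two of these clusters never merge. We call the window \emph{quiet for $\rho$} if, in addition to \eqref{eq:quiet},
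\begin{enumerate}[(Q1)]
\item $n\sup_{j\ge n}\Wd(\mu_j,\mu)=o(L)$;
\item throughout the window there are $o(L)$ agents between $M_k$ and $M_{k+1}$, for each fixed $k$, and $o(L)$ agents beyond a first or last $M_k$.
\end{enumerate}
Both conditions are automatic when $L=n$. By (Q1), the empirical law of any $L/4$ or more consecutive newcomers in the window tends to $\mu$.

\begin{lemma}\label{lem:cover}
If there is a quiet window for $\rho$, then (B1) holds and all $h_k\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:convex}, $\rho\preceq\mu$, so all atoms lie in $\bar I$. If $D_k\ge2$, then $h_k\ge0$ trivially. If $D_k<2$, some newcomer in the window sees both $M_k$ and $M_{k+1}$. They do not merge, so their margin is positive, and $h_k\ge0$ in the limit.

Suppose that some $x_0\in I$ is more than $1$ away from all atoms. Let $a^-$ and $a^+$ be the nearest atoms to its left and right, one of which may be missing. Let $M^\pm$ be their clusters and put $\xi^\pm=a^\pm\mp1\in I$. Let $G$ be the set of agents between $M^-$ and $M^+$, or beyond the one that exists. Then $|G|=o(L)$. For a suitable rational triple, all stages in the window are exposed with $M=M^-$. The mirror statement holds for $M^+$.

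Cut the window at the first merger of $M^-$ with a cluster of $G$, and at the first such merger of $M^+$, discarding these two steps. One of the resulting pieces has at least $L/4$ steps. Call a side \emph{open} if its first merger precedes this piece, and \emph{closed} otherwise or if its atom is missing. During the piece no agent leaves $G$ through a closed side. On an open side $\B_j\le\sqrt j$, by Proposition \ref{prop:margin}(i) and (iii). Pass to a subsequence along which the type of each side is fixed.

Let $\phi(x)$ be the minimum of the constant $1$, of $x-\xi^-$ if the left side is open, and of $\xi^+-x$ if the right side is open. It is concave, $1$-Lipschitz, and positive near $x_0$. The sum $Y=\sum_{i\in G}\phi(x_i)$ satisfies $|Y|\le|G|=o(L)$. We follow its changes along the piece.
\begin{itemize}
\item If the newcomer lands between $M^-$ and $M^+$ and sees neither, it joins $G$, which is isolated. By concavity $Y$ increases by at least $\phi(X)\ge-o(1)$. A fixed positive fraction of the newcomers land near $x_0$, so these steps contribute at least $c_1L$ in total, for some $c_1>0$.
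\item Suppose a cluster of $G$, of size $p$, is dragged toward $M^-$. If the left side is closed, $\phi$ is nonincreasing and the loss is $O(n^{-5})$, the error coming from the cluster diameter. If it is open, Proposition \ref{prop:margin}(ii) bounds the loss by
\[
pd+O(n^{-5})\le\frac3w\,\frac pj\log\frac jp+O(n^{-5})=o(1).
\]
\item Suppose a cluster of $G$ merges with $M^-$. Then the left side is open, and $h\le3\omega$ gives $u=o(1)$. Each departing agent therefore had $\phi\le o(1)$. At most $2L$ agents leave $G$ during the window.
\end{itemize}
The right side is symmetric, and the remaining steps do not decrease $Y$. Thus $Y$ increases by at least $c_1L-o(L)$, a contradiction.
\end{proof}

\begin{remark}\label{rem:cell}
Let $\rho$ satisfy the conclusion of Lemma \ref{lem:cover}. Then all $D_k\le2$, adjacent weights differ when $D_k<2$, and the cell of $a_k$ lies in $[a_k-1,a_k+1]$. Fix a compact subinterval of this cell. If $\rho_j$ is close enough to $\rho$, a regular newcomer in the subinterval sees $M_k$, and any other cluster it sees is lighter. By Proposition \ref{prop:arrival}, it ends in the cluster containing $M_k$.
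\end{remark}

\begin{lemma}\label{lem:balance}
If there is a quiet window for $\rho$ with $L=n$, then $\rho$ is balanced.
\end{lemma}

\begin{proof}
Lemma \ref{lem:cover} gives (B1). Between stages $n$ and $2n$ the cluster $M_k$ gains $(w_k+o(1))n$ agents. By Remark \ref{rem:cell}, $w_k\ge\mu((z_{k-1},z_k))$. Both sides sum to $1$ over $k$, which proves (B3).

Let $D_k<2$, so that $M_k$ and $M_{k+1}$ are adjacent. The sum of the opinions in $M_k$ and to its left increases over the window by $n\sum_{j\le k}w_ja_j+o(n)$. It changes in only two ways. First, each newcomer who ends on this side adds its opinion, for a total of $n\int_{-\infty}^{z_k}x\,d\mu+o(n)$. Second, each drag between $M_k$ and $M_{k+1}$ adds $pd$, where $p$ is the smaller size, whichever of the two clusters is lighter. Therefore
\[
\frac1n\sum_{\text{drags between }M_k,\,M_{k+1}}pd\ \longrightarrow\ \Phi_k<\infty .
\]
If $h_k=0$, then \eqref{eq:drag} shows that $pd\to\infty$ uniformly for newcomers in a compact subinterval of $(a_{k+1}-1,a_k+1)$. This is impossible, so (B2) holds. Now \eqref{eq:dragexact} and (Q1) identify the limit as $F_k$, which is (B4).
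\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(i) In any run the second moments of $\rho_n$ are bounded, by \eqref{eq:convex}. Weak convergence therefore implies convergence in $\Wd$. The windows $[n,2n]$ are then quiet, and Lemma \ref{lem:balance} applies.

(ii) If no $\delta$ works, there is a late sequence with $\max_{n\le j\le2n}\Wd(\rho_j,\rho_n)\to0$. By the moment bound, a subsequence of $\rho_n$ converges in $\Wd$. Its limit is balanced by Lemma \ref{lem:balance}, a contradiction.

(iii) This is a standard stochastic approximation argument (see \cite{Ben}). For a settled stage with $K$ clusters, let $Z_n$ be the vector of cumulative weights and moments on which $H$ acts. Let $U$ be a small neighborhood of the point $Z_*$ corresponding to $\rho$. If $Z_n\in U$ and $n$ is large, every regular newcomer sees a cluster and causes no merger. Then
\[
Z_{n+1}=Z_n+\frac{\Xi_{n+1}-Z_n}{n+1},\qquad \E\bigl(\Xi_{n+1}\chi_{\rm regular}\mid\mathcal F_n\bigr)=H(Z_n)+O\Bigl(\frac{\log n}n\Bigr),
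\]
with $\Xi_{n+1}$ bounded, by Proposition \ref{prop:arrival}. The eigenvalue condition gives a positive definite quadratic form $V$ in $Z-Z_*$ with $\nabla V\cdot(H(Z)-Z)\le-c_2V$ on $U$, for some $c_2>0$. Hence
\[
\E\bigl(V(Z_{n+1})\chi_{\rm regular}\mid\mathcal F_n\bigr)\le\Bigl(1-\frac{c_2}{n+1}\Bigr)V(Z_n)+C\,\frac{\log n}{n^2}.
\]
Consider $V(Z_n)+C\sum_{j\ge n}j^{-2}\log j$, stopped on leaving $U$ and set to zero at an irregular newcomer. This is a nonnegative supermartingale. If it starts at a large stage $n_1$ with $V(Z_{n_1})$ small, then with probability at least $1/2$ there is no exit and no irregular newcomer. Almost surely on that event, $V(Z_n)$ converges and $\sum V(Z_n)/n<\infty$, so $Z_n\to Z_*$.

Such a start has positive probability. It suffices that the first $n_1$ opinions fall very near the atoms of $\rho$, in nearly the right proportions. The $K$ groups are then isolated because all $D_k>1$.
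\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unimodal}]
(i) By (B1), a point mass can be balanced only if it sits at $m$ and $I\subset[m-1,m+1]$. This proves the second assertion. For the first we use
\begin{equation}\label{eq:unimodal}
\Gamma(v):=v(1-v)-\int_0^v(m-\vartheta_\mu)\ge0,\qquad 0\le v\le1,
\end{equation}
which is related to an observation of Jewitt \cite{Jew} on conditional means of unimodal laws. Indeed, $\Gamma(0)=\Gamma(1)=0$ and $\Gamma'(0)\ge0\ge\Gamma'(1)$. Since $\Gamma''=1/f(\vartheta_\mu)-2$, the function is successively convex, concave and convex, where some of the pieces may be empty. It is nonnegative on the outer pieces, and hence on the middle one.

As $|I|\le2$, there are at most two clusters. Suppose that at stage $j$ they are $D$ apart and hold fractions $v$ and $1-v$ of the agents, both at least $\epsilon$. By \eqref{eq:order}, \eqref{eq:convex} and \eqref{eq:unimodal},
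\[
v(1-v)D\le\int_0^v(m-\vartheta_\mu)+2\Wd(\mu_j,\mu)\le v(1-v)+o(1).
\]
Thus $D\le1+o(1)$, and the margin is negative for large $j$. Any newcomer who sees both clusters then causes a merger. Such newcomers fill a subinterval of $I$ of length at least $1/2$, whose measure is at least some $c_3>0$.

If the smaller cluster has at least $2\epsilon n$ agents at a late stage $n$, both clusters had at least $\epsilon n$ agents during the previous $\lfloor\epsilon n\rfloor$ steps. All the newcomers in those steps must have missed the corresponding intervals, an event of probability at most $(1-c_3)^{\lfloor\epsilon n\rfloor}$. By the Borel--Cantelli lemma the smaller cluster has size $o(n)$. The mean opinion tends to $m$, so $\rho_n\to\delta_m$. We conclude with \eqref{eq:convex} and bounded convergence.

(ii) Put $\bar\mu(z)=\mu((z,\infty))$ and $E(z)=\E(X-z\mid X>z)$, where $X$ has law $\mu$. By log-concavity $E$ is nonincreasing \cite{BB}, and it tends to $0$ because the slope of $\log f$ tends to $-\infty$. A log-concave variable exceeds its mean with probability at least $1/e$ \cite[Lemma 5.4]{LV}. Applying this and Markov's inequality to the law of $X$ given $X>z$, we get
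\begin{equation}\label{eq:tail}
\bar\mu(z+E(z))\ge e^{-1}\bar\mu(z),\qquad \bar\mu(z+1)\le E(z)\bar\mu(z).
\end{equation}

Suppose that $\rho$ is balanced. By (B1), $a_k\to\infty$. Write $E_k=E(z_k)$. Since $\rho$ has mean $m$, (B3) gives
\begin{equation}\label{eq:upper}
0\le\Phi_k=\int_{z_k}^\infty x\,d\mu-\sum_{j>k}w_ja_j\le\bar\mu(z_k)\,(z_k+E_k-a_{k+1})\le E_k\,\bar\mu(z_k).
\end{equation}
Thus $a_{k+1}-z_k\le E_k\to0$. For large $k$ this forces $z_k=a_k+1$, $D_k\le1+E_k$, $b_k=a_{k+1}$ and $0<h_k\le E_k$. Also $z_{k+1}\ge z_k+1$, so by \eqref{eq:tail}
\[
w_{k+1}\ge\tfrac12\bar\mu(z_k),\qquad w_k+w_{k+1}\le\bar\mu(z_{k-1}).
\]

Define $x_0=z_{k-1}$ and $x_{i+1}=x_i+E(x_i)$. Then $x_1\ge a_k$ and $x_3<z_k$, so $x_3\ge a_k+2E_k$. By \eqref{eq:tail}, $\mu((x_3,z_k))\ge(e^{-3}-E_{k-1})\bar\mu(z_{k-1})$. On this interval $1-|x-b_k|\ge E_k\ge h_k$. Since $g(h,\cdot)$ is nonnegative and increasing on $[0,1]$, the integrand in $F_k$ is at least $g(h_k,h_k)\ge1/2$ there. Therefore
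\[
\Phi_k=F_k\ge\tfrac14\bigl(e^{-3}-E_{k-1}\bigr)\bar\mu(z_k),
\]
which contradicts \eqref{eq:upper} for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Part (i) is a case of Theorem \ref{thm:unimodal}(i).

Let $\rho$ satisfy the conclusion of Lemma \ref{lem:cover}, with atoms $a_1<\dots<a_K$. Put $W_k=\ell w_k$, and recall that $z_0=0$ and $z_K=\ell$. We claim that if $\Lambda\ge2$ and all $W_k\le\Lambda$, then
\begin{equation}\label{eq:packing}
z_k-a_k\ge\frac{W_k}\Lambda,\qquad a_k-z_{k-1}\ge\frac{W_k}\Lambda,\qquad 1\le k\le K .
\end{equation}
At the two ends, \eqref{eq:order} gives $a_1\ge W_1/2$ and $\ell-a_K\ge W_K/2$. An interior point $z_k$ is at distance $1$ from the heavier adjacent atom. Its distance from the lighter one is $D_k-1\ge\min\{W_k,W_{k+1}\}/\max\{W_k,W_{k+1}\}$, with strict inequality if $h_k>0$. This proves \eqref{eq:packing}.

If $\rho$ is balanced, then $W_k=z_k-z_{k-1}\le2$. Taking $\Lambda=2$, we see that all the inequalities \eqref{eq:packing} are equalities. Hence no $h_k$ is positive, and by (B2) every gap equals $2$. If $K=1$, then $\ell\le2$. If $K\ge2$, each atom is at distance $1$ from an endpoint of its cell, so $W_k=2$, $a_k=2k-1$ and $\ell=2K$. This lattice is clearly balanced. Together with Theorem \ref{thm:general}(ii), this proves (ii) and the first assertion of (iii).

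\textbf{Macroscopic mergers.} Suppose the last assertion fails. Then there is a late sequence, with $\delta\to0$, in which every merger between stages $n$ and $n/\delta$ involves a cluster of fewer than $\delta n$ agents. We construct a balanced state from it.

For each integer $r\ge1$, the function $x^r$ is convex on $[0,\ell]$. By \eqref{eq:convex}, $\frac jn\int x^r\,d(\rho_j-\mu_j)$ is therefore nonincreasing in $j$. By Helly's theorem, along a subsequence $\rho_{\lfloor\sigma n\rfloor}\to\rho^\sigma$ for every $\sigma\ge1$. For all but countably many $\sigma$, which we call continuity points, $\rho_j\to\rho^\sigma$ whenever $j/n\to\sigma$.

The atoms of $\rho^\sigma$ correspond to the clusters whose size is of order $n$. These neither split nor merge with each other. So the number of atoms is nondecreasing in $\sigma$, and it is at most $\ell+1$. It therefore equals some $K$ for all $\sigma\ge\sigma_0$. The other clusters have total size $o(n)$, uniformly for $j/n$ in compact subsets of $[\sigma_0,\infty)$, since otherwise a further atom would appear. At a continuity point $\sigma>\sigma_0$, the window starting at $\lfloor\sigma n\rfloor$ is thus quiet if $L/n\to0$ slowly enough. Lemma \ref{lem:cover} applies to $\rho^\sigma$.

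The functions $Q_k(\sigma)=\sigma W_k(\sigma)$ are nondecreasing with sum $\ell\sigma$, hence Lipschitz. By Remark \ref{rem:cell}, $Q_k'\ge z_k-z_{k-1}$ almost everywhere. Both sides sum to $\ell$, so
\[
Q_k'=z_k-z_{k-1}\le2 .
\]
It follows that $Q_k\le2\sigma+C$ for some $C\ge0$, and \eqref{eq:packing} holds at continuity points with $\Lambda=2+C/\sigma$. This gives $Q_k'\ge2Q_k/(2\sigma+C)$. Hence $Q_k/(2\sigma+C)$ is nondecreasing, and $W_k(\sigma)$ converges as $\sigma\to\infty$.

The left sides of \eqref{eq:packing} sum to $\ell$ and the right sides to $2\ell/\Lambda$. Each inequality is therefore an equality up to $O(1/\sigma)$, and
\[
a_k(\sigma)=W_1+\dots+W_{k-1}+\tfrac12W_k+O(1/\sigma).
\]
So $\rho^\sigma$ converges to some $\rho^\infty$ along continuity points. By the monotonicity used above, the moments at all other stages are asymptotically squeezed between their values at nearby continuity points. Consequently
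\[
\lim_{\sigma\to\infty}\ \limsup\ \max_{\lfloor\sigma n\rfloor\le j\le2\lfloor\sigma n\rfloor}\Wd(\rho_j,\rho^\infty)=0,
\]
where the upper limit is taken along the late sequence. Letting $\sigma\to\infty$ slowly along this sequence, we obtain a quiet window for $\rho^\infty$ during which the population doubles. By Lemma \ref{lem:balance}, $\rho^\infty$ is balanced. No balanced state exists for this $\ell$, and the contradiction completes the proof.
\end{proof}

\end{document}
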